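\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{On the joint null distribution of Chatterjee's and Spearman's correlation coefficients: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2023) proved that, for two independent continuous variables, the sample correlations of Chatterjee and Spearman have a joint normal limit with independent components. We give a short proof of this theorem from first principles. Apart from scaling and one boundary term, the two correlations are exactly the conditional expectations, given the ranks, of two simple sums built from independent uniform variables. Pythagoras' theorem then gives the distance between the correlations and the sums in closed form, and an elementary product identity gives the joint limit of the sums. The proof uses no empirical process and quotes no central limit theorem or asymptotic representation. In particular, the two marginal limits are proved along the way.
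\end{abstract}

\section{Introduction}
Rank correlations are a convenient basis for testing independence, because their null distributions do not depend on the margins. Spearman's correlation responds well to a monotone trend but can miss other patterns entirely. The correlation of Chatterjee (2021) \cite{chatterjee} detects every kind of dependence in large samples, but is comparatively weak against a noisy trend. A test that uses both needs their joint null distribution.

We recall the definitions. Let $(X_k,Y_k)$, $k=1,\dots,n$, be independent copies of a pair $(X,Y)$ with continuous marginal distribution functions. Sort the pairs by increasing $X$, write $Y_{(k)}$ for the second coordinate of the $k$th sorted pair, and let $R_k$ be its rank among $Y_1,\dots,Y_n$. Spearman's and Chatterjee's correlations are
\[
S_n=1-\frac{6\sum_{k=1}^n(k-R_k)^2}{n(n^2-1)},\qquad
\xi_n=1-\frac{3\sum_{k=2}^{n}|R_k-R_{k-1}|}{n^2-1}.
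\]

Under independence, the limit $\sqrt n S_n\xrightarrow{d}N(0,1)$ is classical, and $\sqrt n\xi_n\xrightarrow{d}N(0,2/5)$ \cite{chatterjee}. The latter amounts to a central limit theorem for the oscillation of a random permutation. Chao, Bai \& Liang (1993) proved it by the method of moments \cite{cbl}, and Angus (1995) by coupling the permutation with independent uniform variables \cite{angus}. General serial rank statistics were treated by Hallin, Ingenbleek \& Puri (1985) \cite{hip} and Haeusler, Mason \& Turova (2000) \cite{hmt}. More recently, Lin \& Han (2022) \cite{linhan} and Chhaibi, Gamboa \& Pellegrini (2026) \cite{cgp} obtained limit theorems for $\xi_n$ under dependence, through H\'ajek representations and martingales respectively. Cai, Guo \& Zhu (2026) found exact null variances and normal limits for versions of $\xi_n$ on regular graphs \cite{cgz}.

Building on Angus's coupling, Zhang (2023) showed that $\sqrt nS_n$ and $\sqrt n\xi_n$ are jointly normal and independent in the limit, and used this to calibrate a combined test \cite[Theorem 1]{zhang23}. Zhang (2024) added a third component, Chatterjee's correlation with $X$ and $Y$ interchanged \cite{zhang24}. A proof by coupling has to answer two questions:
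\begin{itemize}
\item[(1)] Why can the ranks be replaced by independent variables?
\item[(2)] Why do the resulting sums have independent normal limits?
\end{itemize}

The difficulty lies in the first question, and our contribution is a short answer to it. We observe that Angus's approximating sum, once closed into a cycle, has the cyclic version of $n\xi_n$ as its \emph{exact} conditional expectation given the ranks. The mean squared error is therefore a difference of two variances, and both follow from a single integral. Conditioning on the ranks and comparing variances is H\'ajek's method for linear rank statistics such as $S_n$ (see \cite{hs}, \cite[Chapter 13]{vdv}, and \cite{hvw} for serial versions). We have not seen it applied to $\xi_n$ in this way. For the second question we use the product device of McLeish (1974) \cite{mcleish}, which takes only a few lines for bounded variables.

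Section 2 derives the theorem from two lemmas. Section 3 compares the argument with earlier ones and comments on its scope. The Appendix contains the product argument.

\section{Asymptotic joint distribution under independence}
Throughout, $X$ and $Y$ are independent and $n\ge3$. Indices are read modulo $n$, so that index $0$ means $n$, and $u\vee v=\max(u,v)$.

Put $U_k=F_Y(Y_{(k)})$, where $F_Y$ is the distribution function of $Y$. The sorting depends only on the $X$'s, so $U_1,\dots,U_n$ are independent and uniform on $[0,1]$. Almost surely their rank vector is $R=(R_1,\dots,R_n)$. This vector is a uniform permutation, independent of the order statistics of the $U_k$, and the $r$th order statistic has mean $r/(n+1)$. Hence
\begin{equation}\label{eq:cond}
E[U_k\mid R]=\frac{R_k}{n+1},\quad
E\big[\,|U_k-U_{k-1}|\ \big|\ R\big]=\frac{|R_k-R_{k-1}|}{n+1},\quad
E\Big[\sum_{k=1}^nU_k(1-U_k)\ \Big|\ R\Big]=\frac n6 .
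\end{equation}
The second identity follows from the first because $R$ determines the sign of $U_k-U_{k-1}$. The third holds because the sum is a function of the order statistics.

Define
\[
A_n=\sum_{k=1}^nc_k\Big(U_k-\frac12\Big),\qquad B_n=\sum_{k=1}^nh(U_{k-1},U_k),
\]
where $c_k=6(2k-n-1)/(n-1)$ and
\[
h(u,v)=2-3|u-v|-3u(1-u)-3v(1-v)=2+3u^2+3v^2-6(u\vee v).
\]
Up to a factor $-3$ and a boundary term, $B_n$ is the sum used in \cite{angus}. The weights satisfy $|c_k|\le6$, $\sum c_k=0$ and $\sum c_k^2=12n(n+1)/(n-1)$.

Since $\int_0^1(u\vee v)\,dv=(1+u^2)/2$, the kernel $h$ integrates to zero in either argument. Integrating out the missing variable shows that, for a bounded function $G$ of $U_1,\dots,U_n$,
\begin{equation}\label{eq:orth}
E[h(U_{k-1},U_k)\,G]=0\quad\text{if at least one of $U_{k-1},U_k$ does not appear in $G$.}
\end{equation}
Write $H=h(U_1,U_2)$. By \eqref{eq:orth} and the second formula for $h$,
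\begin{equation}\label{eq:int}
E[H^2]=-6E[H\,(U_1\vee U_2)]=-12\int_0^1\!\!\int_0^v v\,h(u,v)\,du\,dv
=-12\int_0^1(2v^2-6v^3+4v^4)\,dv=\frac25 .
\end{equation}

The first lemma answers question (1).

\begin{Lem}\label{lem:proj}
Let $\widehat A_n=E[A_n\mid R]$ and $\widehat B_n=E[B_n\mid R]$. Then
\begin{equation}\label{eq:proj}
\widehat A_n=nS_n,\qquad \widehat B_n=(n-1)\xi_n+1-\frac{3|R_1-R_n|}{n+1},
\end{equation}
and
\begin{equation}\label{eq:err}
E\big[(A_n-\widehat A_n)^2\big]=\frac{n}{n-1},\qquad
E\big[(B_n-\widehat B_n)^2\big]=\frac{8n}{5(n+1)} .
\end{equation}
\end{Lem}

\begin{proof}
By \eqref{eq:cond} and the first formula for $h$,
\begin{equation}\label{eq:hat}
\widehat A_n=\frac1{n+1}\sum_{k=1}^nc_kR_k,\qquad
\widehat B_n=n-\frac3{n+1}\sum_{k=1}^n|R_k-R_{k-1}| .
\end{equation}
To obtain \eqref{eq:proj}, expand the squares in $S_n$ and split off the term $k=1$ in $\widehat B_n$.

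Conditional expectation is an orthogonal projection, so the two errors in \eqref{eq:err} equal $E[A_n^2]-E[\widehat A_n^2]$ and $E[B_n^2]-E[\widehat B_n^2]$. The ranks have variance $(n^2-1)/12$. Being exchangeable with constant sum, they have pairwise correlation $-1/(n-1)$. Thus
\[
E[A_n^2]=\frac1{12}\sum_{k=1}^nc_k^2=\frac{n(n+1)}{n-1},\qquad
E[\widehat A_n^2]=\frac{n}{12(n+1)}\sum_{k=1}^nc_k^2=\frac{n^2}{n-1},
\]
which gives the first error.

The terms of $B_n$ are orthogonal by \eqref{eq:orth}, so $E[B_n^2]=2n/5$ by \eqref{eq:int}. A cyclic shift of the $U_k$ preserves their joint law and leaves $\widehat B_n$ unchanged, so
\[
E[\widehat B_n^2]=E[B_n\widehat B_n]=nE[H\widehat B_n].
\]
Now $|r-s|=2(r\vee s)-r-s$, the sum of the ranks is constant, and $n-(R_{k-1}\vee R_k)$ counts the $U_j$ that exceed $U_{k-1}\vee U_k$. Therefore \eqref{eq:hat} becomes
\[
\widehat B_n=\text{constant}+\frac6{n+1}\sum_{k=1}^n\ \sum_{j\ne k-1,k}\mathbf 1\{U_j>U_{k-1}\vee U_k\}.
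\]
By \eqref{eq:orth}, only the indicators that involve both $U_1$ and $U_2$ contribute to $E[H\widehat B_n]$. These are
\[
\mathbf 1\{U_1>U_2\vee U_3\},\qquad \mathbf 1\{U_2>U_n\vee U_1\},\qquad
\mathbf 1\{U_j>U_1\vee U_2\}\quad(3\le j\le n).
\]
In each contribution we may rename the third variable $U_3$. The indicators then become $J_1$, $J_2$ and $n-2$ copies of $J_3$, where $J_m$ indicates that $U_m$ is the largest of $U_1,U_2,U_3$. We have $J_1+J_2+J_3=1$ almost surely and $E[H]=0$. Also $E[HJ_3]=E[H\{1-(U_1\vee U_2)\}]=1/15$ by \eqref{eq:int}. Hence
\begin{equation}\label{eq:var}
E[\widehat B_n^2]=\frac{6n}{n+1}\,(n-3)\,E[HJ_3]=\frac{2n}{5}\cdot\frac{n-3}{n+1}.
\end{equation}
Subtracting this from $2n/5$ gives the second error.
\end{proof}

\begin{Rem}
The value \eqref{eq:var} is known. It is the case of a cycle in the variance formula of \cite[Theorem 5]{cgz}. As a direct check, take $n=4$. The cyclic sum in \eqref{eq:hat} equals $6$ with probability $2/3$ and $8$ with probability $1/3$. The corresponding values of $\widehat B_4$ are $2/5$ and $-4/5$, so $E[\widehat B_4^2]=8/25$, as \eqref{eq:var} states.
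\end{Rem}

The second lemma answers question (2). Without their first terms, $A_n$ and $B_n$ are sums of bounded martingale differences, and by \eqref{eq:orth} the two sequences of differences are orthogonal. The Appendix turns this into a direct computation of the limiting characteristic function.

\begin{Lem}\label{lem:cf}
For all real $a$ and $b$, as $n\to\infty$,
\[
E\big[\exp\{\ii(aA_n+bB_n)/\sqrt n\}\big]\longrightarrow \exp\{-(a^2+2b^2/5)/2\}.
\]
\end{Lem}

The two lemmas yield Zhang's theorem.

\begin{Thm}\label{thm:main}
Let $X$ and $Y$ be independent, with continuous distribution functions. Then, as $n\to\infty$,
\[
\begin{pmatrix}\sqrt nS_n\\ \sqrt n\xi_n\end{pmatrix}\xrightarrow{d}
N\left[\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}1&0\\0&2/5\end{pmatrix}\right].
\]
In particular, the two correlations are asymptotically independent.
\end{Thm}

\begin{proof}
By Lemma \ref{lem:cf} and L\'evy's continuity theorem, $(A_n,B_n)/\sqrt n$ has the stated limit. Since $|\xi_n|\le2$, \eqref{eq:proj} gives $|\widehat B_n-n\xi_n|\le4$. By Lemma \ref{lem:proj}, the difference between $(A_n,B_n)/\sqrt n$ and $(\sqrt nS_n,\sqrt n\xi_n)$ therefore has mean square $O(1/n)$. Slutsky's lemma finishes the proof.
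\end{proof}

\section{Discussion and conclusions}
The proof above takes from outside only the basic facts about uniform order statistics, L\'evy's continuity theorem and Slutsky's lemma. Each of the four components of the proof in \cite{zhang23} is either replaced or dropped.
\begin{itemize}
\item[(1)] The representation of $\xi_n$, with a remainder that vanishes in probability, is quoted there from \cite{angus}. Here it is proved, by conditioning and counting three kinds of indicator.
\item[(2)] The representation of $S_n$ is obtained there by passing to the limit in an integral of the empirical process. Here it comes from the same conditioning.
\item[(3)] Joint normality is obtained there from the central limit theorem for $m$-dependent variables, after the variances and neighboring covariances have been computed. With the symmetric kernel $h$ these covariances vanish, and no such theorem is needed.
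\item[(4)] Asymptotic independence rests there on a separate calculation, from moments of ranks and their minima, showing that $\mathrm{Cov}[S_n,\xi_n]=0$. Here it is one more use of \eqref{eq:orth}.
\end{itemize}
The finite-sample identity in (4) is not needed for Theorem \ref{thm:main}, but it too has a short proof. The reflection $R_k\mapsto n+1-R_k$ preserves the law of $R$, fixes $\xi_n$ and changes the sign of $S_n$, so the covariance equals its own negative. The same symmetry is used for related statistics in \cite{cgz}.

The later proof in \cite{zhang24} keeps the covariance calculation and relies on the normal approximation theorem of Chatterjee (2008) \cite{chatterjee08}. It also covers the third component mentioned in Section 1, which we do not treat. Among recent arguments, the closest to ours is that of \cite{cgz} for regular graphs, which uses a Hoeffding decomposition and a martingale central limit theorem. That result does not include Spearman's correlation. Such a decomposition expands the rank statistic in the independent variables and leaves a remainder to be controlled. We project in the opposite direction, from the independent variables onto the ranks. The remainder then never has to be written down, and the single integral \eqref{eq:int} supplies both the limiting variance $2/5$ and the exact error for $B_n$ in \eqref{eq:err}.

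\section{Appendix: Proof of Lemma \ref{lem:cf}}
\begin{proof}
Fix $a$ and $b$, put $\sigma^2=a^2+2b^2/5$, and let
\[
Z_k=ac_k\Big(U_k-\frac12\Big)+b\,h(U_{k-1},U_k),\qquad
W_n=\frac1{\sqrt n}\sum_{k=2}^nZ_k,\qquad Q_n=\frac1n\sum_{k=2}^nZ_k^2 .
\]
We have $|Z_k|\le K$ for a constant $K$ depending only on $a$ and $b$. As $(aA_n+bB_n)/\sqrt n=W_n+Z_1/\sqrt n$, it suffices to show that $E[e^{\ii W_n}]\to e^{-\sigma^2/2}$.

By \eqref{eq:orth} and \eqref{eq:int}, $E[Z_k^2]=a^2c_k^2/12+2b^2/5$, so $E[Q_n]\to\sigma^2$. For $2\le k,l\le n$ with $|k-l|\ge2$, the variables $Z_k$ and $Z_l$ are independent, so the variance of $Q_n$ is at most $3K^4/n$. Hence $E|Q_n-\sigma^2|\to0$.

Following \cite{mcleish}, let $P_n=\prod_{k=2}^n(1+\ii Z_k/\sqrt n)$. Then $|P_n|\le(1+K^2/n)^{n/2}\le e^{K^2/2}$. Each $Z_k$ integrates to zero in $U_k$, so integrating out $U_n,U_{n-1},\dots,U_2$ in turn gives $E[P_n]=1$. From $\log(1+\ii x)=\ii x+x^2/2+O(|x|^3)$ we get
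\[
e^{\ii W_n}=P_n\,e^{-Q_n/2}+O(n^{-1/2}),
\]
with a nonrandom implied constant. Consequently
\[
\big|E[e^{\ii W_n}]-e^{-\sigma^2/2}\big|
\le\big|E\big[P_n\big(e^{-Q_n/2}-e^{-\sigma^2/2}\big)\big]\big|+O(n^{-1/2})
\le e^{K^2/2}\,E|Q_n-\sigma^2|+O(n^{-1/2}),
\]
and the right side tends to zero.
\end{proof}

\end{document}
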